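# The sharp Gaussian smoothing threshold for log-concavity of Lorentzian count statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, asymptotically and in the worst case, how much Gaussian noise makes a linear statistic of a Lorentzian count law log-concave. Let $S=\sum_i(A_i-\mathbb EA_i)v_i$, where $v_i\in\mathbb R^d$, $|v_i|\le\delta$ and $\sum_iA_iv_iv_i^T\preceq KI$ almost surely. As $K/\delta^2\to\infty$, isotropic noise of standard deviation $(1+o(1))(\delta^2K/2)^{1/4}$ gives $S$ an exactly log-concave density, uniformly in the dimension, the degree and the number of categories. An urn law on three categories shows that the constant is best possible, already for $d=2$. In terms of the degree $k$ alone, the worst-case noise level has order $\delta k^{1/4}$. The upper bound follows from a Brascamp–Lieb inequality for a Lorentzian law reweighted by any potential whose explicit curvature matrix is positive definite. We also obtain bounds that do not use $K$. If $\mathbb E\sum_iA_iv_iv_i^T\preceq I$, then $S$ is within Wasserstein distance $C\sqrt d\,L^{1/7}$ of a uniformly log-concave law, where $L=\sum_i\mathbb EA_i|v_i|^4$. For small weights, $S$ then also satisfies a one-sided Berry–Esseen bound over symmetric convex sets.

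**Keywords.** Lorentzian polynomials; log-concavity; Gaussian smoothing; Brascamp–Lieb inequality; matroid bases; covariance deficit.

**2020 Mathematics Subject Classification.** Primary 60E15; Secondary 60F05, 05B35, 62E17.

## 1 Introduction

Consider a random count $A=(A_1,\dots,A_m)$ of $k$ balls whose generating polynomial is Lorentzian. The indicator of a uniform basis of any rank-$k$ matroid is an example. Put $\alpha=\mathbb EA$, attach a weight $v_i\in\mathbb R^d$ to each category, and form

$$S=\sum_i(A_i-\alpha_i)v_i .$$

Schubr [14] shows that $A$ is close to its matching multinomial law when the normalized covariance deficit $D$ has small enough trace. This paper concerns the shape of the law of $S$ when nothing is assumed about the deficit.

In the real-stable subclass the limiting shape of the count vector is Gaussian, by the central limit theorems of Ghosh, Liggett and Pemantle [8] and Michelen and Sahasrabudhe [12]. This fails for Lorentzian laws. A binomial count conditioned to exceed its mean is Lorentzian, and its limit is half-normal. The natural replacement for normality is log-concavity.

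Log-concavity of the generating polynomial is a different property from log-concavity of the law. One link between them is the normalization theorem of Brändén and Huh [5, Corollary 3.7]. It implies that replacing each $A_i$ by a gamma variable of shape $A_i+1$ produces a log-concave density. That noise is as large as the multinomial fluctuations. This leads to the following question, in which $G$ is an independent standard Gaussian vector.

> *Question.* What is the smallest $\sigma$ for which $S+\sigma G$ must have a log-concave density? Does it depend on the dimension?

For weights in the unit ball, $S$ can fluctuate on the scale $k^{1/2}$, and one ball moves it on the scale $1$. We show that the answer lies at the intermediate scale $k^{1/4}$ in every dimension $d\ge2$. In terms of a bound $K$ on $\sum_iA_iv_iv_i^T$, Theorems 2.1 and 2.2 identify the worst-case threshold with its constant:

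$$\sigma^4=(1+o(1))\,K/2\qquad(K\to\infty).$$

The conclusion is exact log-concavity at every point, so inequalities for log-concave densities apply to $S+\sigma G$ with no error term. Theorem 2.3 replaces the almost-sure bound by a bound in expectation and removes the noise, at the cost of an approximation error.

**Relation to Bochner inequalities.** The main tool, Theorem 3.2, is a discrete counterpart of the variance inequality of Brascamp and Lieb [6]. With zero potential it reduces to the down-up Poincaré inequality of Anari, Liu, Oveis Gharan and Vinzant [1], in the count form used in [14, Lemma 4.1].

Expanding the square of a generator into two-site terms is an established method; see Boudou, Caputo, Dai Pra and Posta [4] and, more recently, Leake and Li [11]. Chen and Wang [7, Theorem 3.12] retain a state-dependent curvature matrix and obtain a discrete Brascamp–Lieb inequality in their study of ultra-log-concave measures. Guo, Spielman and Zhang [9, Theorem 3 and Lemma 7] use Lorentzian polynomials to prove spectral-gap and variance bounds for Ising models on the cube, with a criterion involving the entrywise hyperbolic tangent of the interaction.

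Here the base law is an arbitrary Lorentzian law, and conditioning on $S+\sigma G$ generally destroys its Lorentzian property. The new step is the two-ball inequality of Lemma 3.1. It accounts for that loss accurately enough to give the optimal constant.

## 2 Model and main results

Let $p(z)=\mathbb Ez^A=\sum_{|a|=k}p_az^a$ have degree $k\ge2$. By [5, Theorem 2.25], $p$ is Lorentzian exactly when the following two conditions hold.

- **(L1)** Its support is M-convex. In particular, any two support points are joined within the support by moves of one ball.
- **(L2)** For every count $b$ of total $k-2$, the matrix with entries $(b+e_i+e_j)!\,p_{b+e_i+e_j}$ has at most one positive eigenvalue.

We also use two consequences of [14, Lemma 3.1]:

$$\operatorname{Cov}(A)\preceq\operatorname{diag}(\alpha),\qquad \log\mathbb Ee^{\sum_iA_iu_i}\le\sum_i\alpha_i(e^{u_i}-1)\quad(u\in\mathbb R^m).\tag{1}$$

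For a count $a$ of any total, define

$$S(a)=\sum_i(a_i-\alpha_i)v_i,\qquad\Gamma(a)=\sum_ia_iv_iv_i^T,$$

so that $S=S(A)$. The density of $\sigma G$ is $\varphi_\sigma$, and the law of $G$ is $\gamma_d$. The letter $C$ denotes absolute constants.

**Theorem 2.1** (Dimension-free log-concavity)**.** *Let $A$ be Lorentzian, with $|v_i|\le\delta$ and $\Gamma(A)\preceq KI$ almost surely. Suppose that*

$$\eta:=\sinh\frac{\delta^2}{\sigma^2}+\frac K{\delta^2}\Big(\cosh\frac{\delta^2}{\sigma^2}-1\Big)<1.\tag{2}$$

*Then the density $\rho$ of $S+\sigma G$ satisfies*

$$-\nabla^2\log\rho(y)\succeq\Big(\sigma^2+\frac K{1-\eta}\Big)^{-1}I\qquad\text{for all }y\in\mathbb R^d.\tag{3}$$

*Condition (2) holds if $K\ge2\delta^2$ and $\sigma^4\ge2\delta^2K$. For each fixed $\lambda>1$, it also holds if $\sigma^4\ge\lambda\delta^2K/2$ and $K/\delta^2$ is sufficiently large.*

One may always take $K=k\delta^2$. Thus $\sigma=(2k)^{1/4}\delta$ suffices for every Lorentzian law of degree $k$.

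**Theorem 2.2** (Matching lower bound)**.** *Fix $0<\lambda<1$. For every sufficiently large $K$ there are a Lorentzian law on three categories and weights in the unit ball of $\mathbb R^2$, with $\Gamma(A)\preceq KI$, such that $S+\sigma G$ is not log-concave for any $\sigma$ with $\sigma^4\le\lambda K/2$.*

*For every sufficiently large $k$ there is also a three-category example of degree $k$, with weights in the unit ball of $\mathbb R^2$, for which log-concavity fails whenever $\sigma^4\le\lambda k/8$.*

Let $\mathcal U_d$ be the class of centered laws with a density $e^{-V}$ such that $V(y)-|y|^2/2$ is convex. The value $+\infty$ is allowed. Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 2.3** (Degree-uniform approximation)**.** *Let $A$ be Lorentzian and suppose that $\mathbb E\Gamma(A)\preceq I$.*

*(a) For every $\delta>0$ there is a vector $Y$ with law in $\mathcal U_d$ such that*

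$$W_2(S,Y)\le C\sqrt d\,(d\delta^2)^{1/5}+\Big(\sum_{i:|v_i|>\delta}\alpha_i|v_i|^2\Big)^{1/2}.\tag{4}$$

*In particular, one can achieve $W_2(S,Y)\le C\sqrt d\,L^{1/7}$, where $L=\sum_i\alpha_i|v_i|^4$.*

*(b) If $|v_i|\le\delta$ for all $i$ and $\kappa=\sqrt d\,\delta^{2/5}\le1$, then every closed origin-symmetric convex set $\mathcal C$ satisfies*

$$\mathbb P(S\in\mathcal C)\ge\gamma_d(\mathcal C)-C\kappa\sqrt{\log(2/\kappa)}.\tag{5}$$

In fixed dimension, the right side of (4) can be made to tend to zero under Lindeberg's condition, however $k$ and $m$ vary. When $\delta^2$ has order $d/k$, the error in (5) tends to zero for $d^{7/2}=o(k)$. This is the dimension range of Bentkus's bound [3] for independent summands, although our rate is slower.

**Remark 2.4** (Matroid bases)**.** *Let $A$ be the indicator of a uniform basis of a matroid. If the matrix with columns $v_i$ has operator norm at most one, then $K=1$ is admissible. For $\delta^2\le1/2$, noise of standard deviation $2^{1/4}\sqrt\delta$ therefore gives a log-concave density, whatever the rank and the dimension.*

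## 3 A Brascamp–Lieb inequality for reweighted counts

**Lemma 3.1** (Two-ball inequality)**.** *Let $(X,X')$ have a symmetric law $J$ on a finite set. Let $M$ be a real symmetric matrix such that $(J_{ij}e^{M_{ij}})$ has at most one positive eigenvalue. For a symmetric function $f=f(X,X')$ put*

$$r=f-\mathbb E[f\mid X'],\qquad r'=f-\mathbb E[f\mid X].$$

*Then, writing $M=M_{XX'}$,*

$$\mathbb E[rr']\ge\mathbb E\Big[(\sinh M)\,rr'-(\cosh M-1)\frac{r^2+r'^2}2\Big].\tag{6}$$

*Proof.* We may assume $\mathbb Ef=0$. Set $g=\mathbb E[f\mid X]$, $g'=\mathbb E[f\mid X']$ and $h=f-g-g'$. All three have mean zero, and $r=g+h$, $r'=g'+h$. By symmetry, $g$ and $g'$ are the same function evaluated at $X$ and at $X'$. The relations $\mathbb E[rg']=\mathbb E[r'g]=0$ give $\mathbb E[hg]=\mathbb E[hg']=-\mathbb E[gg']$. Hence

$$\mathbb E[rr']=\mathbb Eh^2-\mathbb E[gg'].$$

Put $\omega=e^M$, $N=\omega-1$ and $n=N(r+r')/2$. The form with matrix $(J_{ij}e^{M_{ij}})$ is positive on constants, so it is nonpositive on their orthogonal complement with respect to that form. This gives the reverse Cauchy–Schwarz inequality $\mathbb E[\omega gg']\le(\mathbb E[\omega g])^2/\mathbb E\omega$. Therefore

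$$\mathbb E[rr']\ge\mathbb E[h^2+Ngg']-\frac{(\mathbb E[\omega g])^2}{\mathbb E\omega}.\tag{7}$$

Substitute $g=r-h$ and $g'=r'-h$, and complete the square:

$$h^2+Ngg'=Nrr'+\omega h^2-2nh=Nrr'-\frac{n^2}\omega+\frac{(n-\omega h)^2}\omega .$$

Symmetry and $\mathbb Eg=\mathbb Eh=0$ also give

$$\mathbb E[\omega g]=\mathbb E[N(g+g')/2]=\mathbb E[n-Nh]=\mathbb E[n-\omega h].$$

By the ordinary Cauchy–Schwarz inequality, the term subtracted in (7) is at most $\mathbb E[(n-\omega h)^2/\omega]$. It follows that $\mathbb E[rr']\ge\mathbb E[Nrr'-n^2/\omega]$. Finally,

$$n^2/\omega=(\cosh M-1)(r+r')^2/2,\qquad N-(\cosh M-1)=\sinh M,$$

which proves (6). □

Let $U$ and $F$ be real functions on the counts of totals $k-2$, $k-1$ and $k$. Let $\nu$ be the law proportional to $p_ae^{-U(a)}$. Order the balls uniformly to obtain a word $X=(X_1,\dots,X_k)$.

For a word $x$ with histogram $a$, and for $s\ne t$, define

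$$\begin{aligned}\nabla_sF(x)&=F(a)-F(a-e_{x_s}),\\ M_{st}(x)&=U(a)-U(a-e_{x_s})-U(a-e_{x_t})+U(a-e_{x_s}-e_{x_t}).\end{aligned}$$

The *curvature matrix* $B(x)$ is the symmetric $k$ by $k$ matrix

$$B_{st}=\sinh M_{st}\quad(s\ne t),\qquad B_{ss}=1-\sum_{t\ne s}(\cosh M_{st}-1).\tag{8}$$

**Theorem 3.2** (Reweighted variance inequality)**.** *If $p$ is Lorentzian and $B(x)$ is positive definite on the support, then*

$$\operatorname{Var}_\nu F\le\mathbb E_\nu\big[(\nabla F)^TB^{-1}\nabla F\big].\tag{9}$$

*Proof.* Let $E_s$ be conditional expectation under $\nu$ given all letters except $X_s$. The operator $\mathcal L=\sum_s(I-E_s)$ is self-adjoint and preserves symmetric functions. By (L1), the only symmetric functions in its kernel are the constants. Hence there is a symmetric $f$ with $\mathcal Lf=F-\mathbb E_\nu F$. Put $r_s=f-E_sf$.

Fix $s\ne t$ and condition on the other letters, whose histogram is $b$. The conditional law $J$ of $(X_s,X_t)$ is symmetric, and

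$$J_{ij}e^{M_{st}}\ \propto\ (b+e_i+e_j)!\,p_{b+e_i+e_j}\,e^{-U(b+e_i)}e^{-U(b+e_j)}.$$

This matrix is congruent to the one in (L2), so Lemma 3.1 applies. Average over the other letters, sum over ordered pairs, and add $\sum_s\mathbb E_\nu r_s^2$. The result is

$$\operatorname{Var}_\nu F=\mathbb E_\nu\Big(\sum_sr_s\Big)^2\ge\mathbb E_\nu[r^TBr].$$

The variable $F(A-e_{X_s})$ does not depend on $X_s$, so it is orthogonal to $r_s$. Thus we also have

$$\operatorname{Var}_\nu F=\sum_s\mathbb E_\nu[Fr_s]=\mathbb E_\nu[r^T\nabla F].$$

Together these give $\operatorname{Var}_\nu F\le\mathbb E_\nu[2r^T\nabla F-r^TBr]$. Maximizing the integrand over $r\in\mathbb R^k$ proves (9). □

The values of $F$ at total $k-1$ are free. Choosing them to be conditional means shows that $B\succeq\lambda I$, with $\lambda>0$, gives the down-up walk for $\nu$ a spectral gap of at least $\lambda/k$.

## 4 Log-concavity after smoothing

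*Proof of Theorem 2.1.* Fix $y$ and take $U(a)=|S(a)-y|^2/(2\sigma^2)$. Then $\nu$ is the conditional law of $A$ given $S+\sigma G=y$. Differentiating $\rho(y)=\mathbb E\varphi_\sigma(y-S)$ twice gives the standard identity

$$-\nabla^2\log\rho(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}_\nu(S).\tag{10}$$

For a word $x$ in the support, let $Z$ be the $d$ by $k$ matrix with columns $v_{x_s}$, so that $ZZ^T=\Gamma(a)$. The numbers $M_{st}$ are the off-diagonal entries of $\sigma^{-2}Z^TZ$. The Taylor coefficients of $\sinh$ are nonnegative. By the Schur product theorem, the entrywise hyperbolic sine of $\sigma^{-2}Z^TZ$ therefore dominates $\sigma^{-2}Z^TZ$. Its diagonal entries are at most $\sinh(\delta^2/\sigma^2)$.

Next, $|M_{st}|\le\delta^2/\sigma^2$ and

$$\sum_{t\ne s}M_{st}^2\le\sigma^{-4}v_{x_s}^T\Gamma(a)v_{x_s}\le\delta^2K/\sigma^4.$$

Since $(\cosh u-1)/u^2$ increases with $|u|$, the sum in (8) is at most the second term of (2). Consequently

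$$B\succeq(1-\eta)I+\sigma^{-2}Z^TZ.\tag{11}$$

For $F=\theta^TS$ one has $\nabla F=Z^T\theta$. A singular value decomposition gives

$$Z\big((1-\eta)I+\sigma^{-2}Z^TZ\big)^{-1}Z^T=\sigma^2I-\sigma^4\Big(\sigma^2I+\frac{\Gamma(a)}{1-\eta}\Big)^{-1}.\tag{12}$$

Theorem 3.2 and (10) now yield

$$-\nabla^2\log\rho(y)\succeq\mathbb E_\nu\Big(\sigma^2I+\frac{\Gamma(A)}{1-\eta}\Big)^{-1},$$

which implies (3).

If $K\ge2\delta^2$ and $\sigma^4\ge2\delta^2K$, then $\delta^2/\sigma^2\le1/2$. On $[0,1/2]$ we have $\sinh u\le0.53$ and $\cosh u-1\le0.52u^2$, so $\eta\le0.79$. If $\sigma^4\ge\lambda\delta^2K/2$ and $K/\delta^2\to\infty$, then $\eta\le1/\lambda+o(1)$. □

We will use the Gaussian correlation inequality for centered functions, due to Nakamura and Tsuji [13, Theorem 2.4 and Lemma 2.6]. It states that any two densities $f_1,f_2$ of laws in $\mathcal U_d$ satisfy $\int f_1f_2/\varphi_1\ge1$. Taking $f_2$ proportional to $\mathbf 1_{\mathcal C}\varphi_1$ gives

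$$\mathbb P(Y\in\mathcal C)\ge\gamma_d(\mathcal C)\tag{13}$$

for every $Y$ with law in $\mathcal U_d$ and every origin-symmetric convex set $\mathcal C$.

**Corollary 4.1** (An exact Gaussian comparison)**.** *Under the hypotheses of Theorem 2.1, put $\tau^2=\sigma^2+K/(1-\eta)$. Every origin-symmetric convex set satisfies*

$$\mathbb P(S+\sigma G\in\mathcal C)\ge\mathbb P(\tau G\in\mathcal C).$$

*Proof.* By (3), the law of $(S+\sigma G)/\tau$ lies in $\mathcal U_d$. Apply (13). □

There is no additive error, so the bound remains informative for sets of exponentially small measure. In Remark 2.4, the choice $\sigma=\delta^{1/3}$ gives $\tau^2=1+O(\delta^{2/3})$ as $\delta\to0$.

## 5 Degree-uniform approximation

Theorem 3.2 needs positive curvature at every count, including very unlikely counts at which $\Gamma$ is large. We handle these counts by flattening the potential there.

### 5.1 A flattened potential

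**Lemma 5.1.** *There is a smooth convex function $\Psi\ge0$ on $\mathbb R^d\times\mathbb R$ such that $\Psi(w,\xi)=|w|^2/2$ for $|w|\le1$ and $\xi\le1$, and*

$$\|\nabla^2\Psi(w,\xi)\|+\|\nabla^3\Psi(w,\xi)\|\le\frac C{1+\xi}\qquad(\xi\ge0).$$

*The norms are those of multilinear forms, and $C$ does not depend on $d$.*

*Proof.* Fix a smooth nondecreasing convex function $h$ on $[0,\infty)$ that equals $u^2/2$ on $[0,1]$ and is affine on $[2,\infty)$. Fix a smooth convex function $\chi\ge0$ that vanishes on $(-\infty,1]$ and equals $\xi-2$ on $[3,\infty)$. Set $\Psi(w,\xi)=h(|(w,\chi(\xi))|)$.

The function $z\mapsto h(|z|)$ is convex, and it is nondecreasing in the last coordinate where that coordinate is nonnegative. Hence $\Psi$ is convex. The same function has gradient bounded by $C$, and second and third derivatives bounded by $C/(1+|z|)$, in every dimension. For $\xi\le3$ the claim follows from the chain rule. For $\xi\ge3$ the inner map is a translation and $|z|\ge\xi-2$. □

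**Proposition 5.2** (Log-concavity on a likely event)**.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $A$ be Lorentzian, with $\mathbb E\Gamma(A)\preceq I$ and $|v_i|\le\delta$. Suppose that*

$$0<\sigma^2\le\varepsilon\le1,\qquad d\delta^2\le c_0\,\varepsilon\sigma^4.\tag{14}$$

*Then there is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le e^{-d\varepsilon/\sigma^2}$, given which $S+\sigma G$ has a density $e^{-V}$ with $V(y)-|y|^2/(2+10\varepsilon)$ convex.*

*Proof.* We decrease $c_0$ as needed. Note that $\delta\le1$.

*Tail estimates.* By (1), if $|u_i|\le b$ and $\sum_i\alpha_iu_i^2\le w$, then Bernstein's bound holds:

$$\mathbb P\Big(\sum_i(A_i-\alpha_i)u_i\ge x\Big)\le\exp\Big(-\frac{x^2}{2w+2bx/3}\Big).$$

For a unit vector $\theta$, apply this to $u_i=\theta^Tv_i$ with $(b,w)=(\delta,1)$, and to $u_i=\pm(\theta^Tv_i)^2$ with $(b,w)=(\delta^2,\delta^2)$. Nets of mesh $1/2$ and $1/4$ on the sphere give

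$$\begin{aligned}\mathbb P(|S|\ge x)&\le5^de^{-x^2/10}\qquad(0<x\le1/\delta),\\ \mathbb P(\|\Gamma(A)\|>1+\varepsilon)&\le2\cdot9^de^{-\varepsilon^2/(10\delta^2)}.\end{aligned}\tag{15}$$

Define

$$\Omega=\{\|\Gamma(A)\|\le1+\varepsilon,\ |S|\le1/\delta\},\qquad\varrho=\frac{\varepsilon\sigma}{10\delta},\qquad\mathcal E=\Omega\cap\{|S+\sigma G|\le\varrho\}.$$

Then $\mathbb P(\Omega^c)\le3\cdot9^de^{-\varepsilon^2/(10\delta^2)}$ and $\varrho\le1/\delta$. Also $\varrho^2\ge d\varepsilon/(100c_0\sigma^2)$ by (14). Thus (15) and the Gaussian tail bound, both used at radius $\varrho/2$, give the stated estimate for $\mathbb P(\mathcal E^c)$.

*Curvature.* Fix $y$ with $|y|\le\varrho$. Put $T(a)=\operatorname{tr}\Gamma(a)$, $R=4d/\delta$, and

$$\Phi(a)=\frac1R\big(S(a)-y,\ T(a)/\delta\big),\qquad U(a)=\frac{R^2}{\sigma^2}\Psi(\Phi(a)).$$

The last coordinate of $\Phi(a)$ is $\xi=T(a)/(4d)$. On $\Omega$, both components of $\Phi$ have norm at most $1/2$, so $U=|S-y|^2/(2\sigma^2)$ there.

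Fix any word in the support, with histogram $a$, and abbreviate $v_{x_s}$ to $v_s$. Put $z_s=(v_s,|v_s|^2/\delta)$, so that $|z_s|\le\sqrt2|v_s|$. Then

$$M_{st}=\sigma^{-2}\int_0^1\!\!\int_0^1z_s^T\,\nabla^2\Psi\Big(\Phi(a)-\frac{uz_s+u'z_t}R\Big)z_t\,du\,du'.$$

Throughout this integral the last coordinate is nonnegative and within $1/2$ of $\xi$. Let $H=\nabla^2\Psi(\Phi(a))\succeq0$. Lemma 5.1 gives

$$|M_{st}|\le\frac{C|v_s||v_t|}{\sigma^2(1+\xi)}\le1,\qquad\big|\sinh M_{st}-\sigma^{-2}z_s^THz_t\big|\le\frac{C|v_s||v_t|}{\sigma^2(1+\xi)}\Big(\frac\delta R+\frac{\delta^4}{\sigma^4}\Big).$$

A matrix with entries bounded in absolute value by $|v_s||v_t|$ has norm at most $T(a)$, and $T(a)/(1+\xi)\le4d$. On the diagonal,

$$\sigma^{-2}z_s^THz_s\le C\delta^2/\sigma^2,\qquad\sum_{t\ne s}(\cosh M_{st}-1)\le Cd\delta^2/\sigma^4 .$$

It follows that $B$ differs from $I+\sigma^{-2}(z_s^THz_t)_{s,t}$ by at most $Cd\delta^2/\sigma^4\le\varepsilon/2$ in operator norm. Hence $B\succeq I/2$ everywhere. On $\Omega$ we have $z_s^THz_t=v_s^Tv_t$, so (11) holds there with $\eta=\varepsilon/2$.

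Apply Theorem 3.2 and (12), using $(1+\varepsilon)/(1-\varepsilon/2)+\sigma^2\le1+4\varepsilon$. For every unit vector $\theta$ this gives

$$\operatorname{Var}_\nu(\theta^TS)\le\sigma^2-\frac{\sigma^4}{1+4\varepsilon}+2\,\mathbb E_\nu[T\mathbf 1_{\Omega^c}].\tag{16}$$

*Removal of the exceptional counts.* By (15), the event $\Omega\cap\{|S|\le\varrho\}$ has probability at least $1/2$. Therefore

$$\mathbb Ee^{-U(A)}\ge\tfrac12e^{-2\varrho^2/\sigma^2}=\tfrac12e^{-\varepsilon^2/(50\delta^2)}.$$

We also have $U\ge0$, and $\mathbb ET^2\le2d^2$ by (1). The Cauchy–Schwarz inequality gives

$$\omega:=\mathbb E_\nu[(1+T)\mathbf 1_{\Omega^c}]\le Cd\,3^d\exp\Big(-\frac{3\varepsilon^2}{100\delta^2}\Big).$$

Since $\varepsilon^2/\delta^2\ge d/(c_0\sigma^2)$, a small $c_0$ makes $\omega/\sigma^6$ smaller than any prescribed absolute constant. Conditioning $\nu$ on $\Omega$ multiplies a variance by at most $1/(1-\omega)$. Thus (16) and $\sigma^2\le\varepsilon$ imply

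$$\operatorname{Var}_\nu(\theta^TS\mid\Omega)\le\sigma^2-\frac{\sigma^4}{1+4\varepsilon}+\frac{\varepsilon\sigma^4}{30}\le\sigma^2-\frac{\sigma^4}{1+5\varepsilon}.$$

Identity (10) holds for $\rho_\Omega(y)=\mathbb E[\mathbf 1_\Omega\varphi_\sigma(y-S)]$, with $\nu(\cdot\mid\Omega)$ in place of $\nu$. Hence $-\nabla^2\log\rho_\Omega\succeq(1+5\varepsilon)^{-1}I$ on the ball of radius $\varrho$. The conditional density given $\mathcal E$ is the normalized restriction of $\rho_\Omega$ to that ball. □

### 5.2 Wasserstein and convex-set bounds

*Proof of Theorem 2.3.* First work in the setting of Proposition 5.2. Put $S'=S+\sigma G$ and $\zeta=e^{-d\varepsilon/\sigma^2}\le e^{-1}$. Let $W$ have the law of $S'$ given $\mathcal E$. Then

$$Y=(W-\mathbb EW)/\sqrt{1+5\varepsilon}$$

has law in $\mathcal U_d$. Because $S'$ is centered and $\operatorname{Cov}(S')\preceq2I$, the Cauchy–Schwarz inequality gives $|\mathbb EW|\le C\sqrt\zeta$.

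Bernstein's bound in each coordinate gives $\mathbb E|S'|^4\le Cd^2$. Take $W=S'$ on $\mathcal E$, and draw $W$ independently otherwise. This coupling has $\mathbb E|W-S'|^2\le Cd\sqrt\zeta$. Consequently

$$W_2(S,Y)\le C\sqrt d\,(\sigma+\varepsilon+\zeta^{1/4}).\tag{17}$$

(a) Replace every weight of norm greater than $\delta$ by zero. This preserves $\mathbb E\Gamma(A)\preceq I$. By (1), it changes $S$ in $L^2$ by at most the last term of (4). For the remaining weights, set $\sigma=\varepsilon=(d\delta^2/c_0)^{1/5}$. If this number exceeds one, take $Y=G$, which is at distance at most $2\sqrt d$. Otherwise (14) holds and $\zeta^{1/4}\le C\sigma$, so (17) proves (4).

The last term of (4) is at most $\sqrt L/\delta$. Choosing $d\delta^2=L^{5/7}$ gives the second assertion. (If $L=0$, then $S=0$ and the bound is understood as an infimum over $Y$.)

(b) Put $\kappa_0=c_0^{-1/5}\kappa$. We may assume $\kappa_0\le1/2$, since otherwise (5) is trivial for large $C$. Choose

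$$\sigma=\kappa_0d^{-1/4},\qquad\varepsilon=\kappa_0d^{-1/2},\qquad u=\sigma\sqrt{2\log(1/\kappa_0)}.$$

Then (14) holds and $\zeta=e^{-d/\kappa_0}$.

Let $\mathcal C_u$ be the set of centers of closed balls of radius $u$ contained in $\mathcal C$. It is symmetric and convex. For $x\notin\mathcal C$, a separating hyperplane shows that $\mathbb P(x+\sigma G\in\mathcal C_u)\le e^{-u^2/(2\sigma^2)}=\kappa_0$. With $u'=u+|\mathbb EW|$, inequality (13) therefore gives

$$\begin{aligned}\mathbb P(S\in\mathcal C)&\ge\mathbb P(W\in\mathcal C_u)-\kappa_0-\zeta\\&\ge\mathbb P(\sqrt{1+5\varepsilon}\,G\in\mathcal C_{u'})-\kappa_0-\zeta .\end{aligned}$$

By Pinsker's inequality, removing the dilation costs at most $C\varepsilon\sqrt d$. Ball's bound on Gaussian surface area [2] gives $\gamma_d(\mathcal C\setminus\mathcal C_{u'})\le Cd^{1/4}u'$; see also [3]. Each of these errors is at most $C\kappa\sqrt{\log(2/\kappa)}$. □

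The covariance deficit of [14] controls the remaining distance to the Gaussian. Suppose that $\sum_i\alpha_iv_i=0$ and $\mathbb E\Gamma(A)=I$. Let $O$ be the matrix with columns $\sqrt{\alpha_i}\,v_i$. Its rows are orthonormal, and $\operatorname{Cov}(S)=I-ODO^T$.

**Corollary 5.3** (The deficit in the observed directions)**.** *Under this normalization,*

$$W_2(S,G)^2\le2\operatorname{tr}(ODO^T)+CdL^{1/7}.$$

*Proof.* Take $Y$ from Theorem 2.3(a), and put $w=W_2(S,Y)$. By Hargé's theorem [10], $Y$ is dominated by $G$ in convex order. Strassen's theorem [15] then gives a coupling with $\mathbb E[G\mid Y]=Y$, so $W_2(Y,G)^2\le d-\mathbb E|Y|^2$. Both $S$ and $Y$ have second moment at most $d$. Hence $w\le2\sqrt d$ and $\mathbb E|Y|^2\ge\mathbb E|S|^2-2\sqrt d\,w$. The triangle inequality completes the proof. □

## 6 Noise lower bound

Let $K$ be a positive even integer and let $k\ge2K$. An urn contains $K/2$ balls marked $+$ and $K/2$ balls marked $-$. Choose a $\operatorname{Bin}(k,K/k)$ number, conditioned to be at most $K$, and draw that many balls without replacement. Let $A_+$ and $A_-$ count the two marks, and put $A_0=k-A_+-A_-$.

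**Lemma 6.1.** *The count $(A_0,A_+,A_-)$ is Lorentzian.*

*Proof.* Its support is the set of counts of total $k$ with $a_\pm\le K/2$, which is M-convex. Write $n_\pm=K/2-a_\pm$ and $n=n_++n_-$ for the numbers of balls left in the urn. Multiplying the binomial and hypergeometric probabilities gives

$$a!\,p_a\ \propto\ \Big(\frac K{k-K}\Big)^{a_++a_-}\frac{n!}{n_+!\,n_-!}.$$

The first factor changes the matrix in (L2) by a positive diagonal congruence and can be dropped.

Fix $b$ of total $k-2$, and now define $n_\pm$ and $n$ from $b$. If either $n_\pm$ is negative, the matrix is zero. Otherwise it is a positive multiple of

$$\begin{pmatrix}1&\pi^T\\\pi&P\end{pmatrix}.$$

If $n\le1$, then $P=0$ and the Schur complement $P-\pi\pi^T$ is negative semidefinite. If $n\ge2$, then $\pi=(n_+,n_-)/n$, and $P$ is the law of two ordered draws without replacement from the remaining balls. In that case

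$$P-\pi\pi^T=-\frac{n_+n_-}{n^2(n-1)}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\preceq0 .$$

Thus (L2) holds. □

When few balls remain, the imbalance $A_+-A_-$ has variance close to $n$. After smoothing, its density at zero is approximately proportional to $(\sigma^2+n)^{-1/2}$. This function is log-convex in $n$, and the binomial factor has too little curvature to compensate.

*Proof of Theorem 2.2.* Let $K\to\infty$ with $K/k\to\beta\in[0,1/2]$. Fix $c>0$ and $0<\varepsilon<1$, and take

$$v_0=0,\qquad v_\pm=\big(\pm\sqrt{1-\varepsilon^2},\ \varepsilon\big),\qquad\sigma^2=c\sqrt K.$$

At most $K$ balls have nonzero weight, so $\Gamma(A)\preceq KI$. Translation does not affect log-concavity, so we may let $\rho$ be the density of $\sum_iA_iv_i+\sigma G$.

Let $P_n$ be the probability that $n$ balls remain. Then

$$\frac{P_n}{P_0}=\prod_{j=0}^{n-1}\frac{1-j/K}{1+(j+1)/(k-K)}\le1 .$$

If $n/\sqrt K\to\tau>0$, this ratio tends to $\exp\{-\tau^2/(2(1-\beta))\}$.

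Given $n$, the difference $A_+-A_-$ is minus the sum of $n$ marks drawn without replacement. Along the same sequences, the hypergeometric central limit theorem gives $K^{-1/4}(A_+-A_-)\Rightarrow N(0,\tau)$. With $\varphi_\sigma$ now one-dimensional, it follows that

$$g_n:=K^{1/4}\,\mathbb E\Big[\varphi_\sigma\big(\sqrt{1-\varepsilon^2}\,(A_+-A_-)\big)\,\Big|\,n\Big]\longrightarrow\big(2\pi(c+(1-\varepsilon^2)\tau)\big)^{-1/2}.$$

Moreover $g_n\le(2\pi c)^{-1/2}$ for all $n$.

For fixed $\tau>0$, evaluate the density at $y_\tau=(0,\varepsilon(K-\tau\sqrt K))$:

$$\frac{\varepsilon K^{1/4}}{P_0}\rho(y_\tau)=\sum_{n=0}^K\frac{P_n}{P_0}\,g_n\cdot\varepsilon\varphi_\sigma\big(\varepsilon(n-\tau\sqrt K)\big).$$

The last factors have total mass $1+o(1)$, and all but $o(1)$ of it lies in $|n-\tau\sqrt K|\le K^{1/3}$. The other factors are bounded and converge uniformly in that window. The sum therefore tends to

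$$\Lambda(\tau)=\frac{\exp\{-\tau^2/(2(1-\beta))\}}{\sqrt{2\pi(c+(1-\varepsilon^2)\tau)}},\qquad(\log\Lambda)''(0+)=\frac{(1-\varepsilon^2)^2}{2c^2}-\frac1{1-\beta}.$$

If $c^2<(1-\beta)/2$, this second derivative is positive for small $\varepsilon$. Then $\Lambda$ strictly violates midpoint log-concavity at three fixed positive values of $\tau$. Since $y_\tau$ is affine in $\tau$, the density $\rho$ is not log-concave for large $K$. The same holds at every smaller noise level, because Gaussian convolution preserves log-concavity.

For the first assertion, round $K$ down to an even integer, take $k=K^2$, and choose $\lambda/2<c^2<1/2$. For the second, take $K=2\lfloor k/4\rfloor$ and choose $\lambda/4<c^2<1/4$. □

The example also shows that the diagonal correction in (8) is optimal. If Theorem 3.2 held with that sum multiplied by a constant less than one, the proof of Theorem 2.1 would contradict Theorem 2.2.

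## 7 Sharpness and scope

The constant $1/2$ is sharp for the threshold expressed through $K$. For the threshold expressed through the degree, we prove only that the worst-case value of $\sigma^4/(k\delta^4)$ lies asymptotically between $1/8$ and $1/2$. The lower bound embeds in every dimension $d\ge2$. It says nothing about $d=1$, or about subclasses such as real-stable laws and uniform matroid bases, for which less noise might suffice. We do not claim that the exponents in Theorem 2.3 are optimal.

Theorems 2.1 and 3.2 use only (L1) and (L2). The correlation inequality of [13] enters only in Corollary 4.1 and Theorem 2.3(b).

## References

[1] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, *Annals of Mathematics* **199** (2024), 259–299.

[2] K. Ball, The reverse isoperimetric problem for Gaussian measure, *Discrete & Computational Geometry* **10** (1993), 411–420.

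[3] V. Bentkus, On the dependence of the Berry–Esseen bound on dimension, *Journal of Statistical Planning and Inference* **113** (2003), 385–402.

[4] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, *Journal of Functional Analysis* **232** (2006), 222–258.

[5] P. Brändén and J. Huh, Lorentzian polynomials, *Annals of Mathematics* **192** (2020), 821–891.

[6] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis* **22** (1976), 366–389.

[7] Z. Chen and S. Wang, High-dimensional ultra-log-concave distributions (2026). arXiv:2609.23994.

[8] S. Ghosh, T. M. Liggett and R. Pemantle, Multivariate CLT follows from strong Rayleigh property (2016). arXiv:1607.03036.

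[9] H. Guo, D. A. Spielman and X. Zhang, Subgaussian vector balancing by an Ising model (2026). arXiv:2610.18639.

[10] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probability Theory and Related Fields* **130** (2004), 415–440.

[11] J. Leake and A. Li, Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the $O(N)$ model (2026). arXiv:2611.05228.

[12] M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials (2019). arXiv:1908.09020.

[13] S. Nakamura and H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality (2025). arXiv:2504.04337.

[14] S. Schubr, Degree-uniform covariance-deficit estimation for Lorentzian count laws, edition 6, November 2026.

[15] V. Strassen, The existence of probability measures with given marginals, *Annals of Mathematical Statistics* **36** (1965), 423–439.
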